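\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dint}{\,\mathrm{d}}

\title{Solvability of Mixed and Nested\\ Integration Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected values can be computed with guaranteed accuracy and confidence on the
cone of random variables whose central $L_q$-norm is at most $K$ times their
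central $L_p$-norm, where $1\le p<q\le\infty$. We ask whether this remains true
when members of the cone are mixed, nested, or added.

We prove that it does for all integrable mixtures with a common mean and, more
generally, for integrable martingales with a fixed number $D$ of steps, each
conditionally in the cone. These classes contain random variables that have no
moment of order larger than one. Our algorithm uses i.i.d.\ samples, has finite
expected cost for every input, and adapts to every central moment of order
$1<r\le\min\{q,2\}$. If $K^{pq/(q-p)}\ge4$ and the uncertainty is at most $1/4$,
its worst case cost on $L_r$-balls is optimal among all randomized algorithms
that are guaranteed on the whole class, up to a factor $C_r^D$ and an iterated
logarithm. For i.i.d.-based algorithms the iterated logarithm cannot be removed.

For i.i.d.-based algorithms and $K>1$ we also show that no bounded number of
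sampling stages suffices for mixtures, and that sums of arbitrarily many
independent members of the cone form a solvable class if and only if $q\ge2$.
\end{abstract}

\section{Introduction}

The task is to approximate the expectation $\E Y$ of a random variable from
independent copies of $Y$, or the integral of a function from function values.
An algorithm $A$ may decide adaptively when to stop, but it has to stop almost
surely for every input. It is \emph{$(\eps,\delta)$-approximating} on a class of
inputs if
\[
  \P\{|A(Y)-\E Y|\le\eps\}\ge1-\delta
\]
for all $Y$ in that class, and the class is \emph{solvable} if such algorithms
exist for all $\eps,\delta>0$. We write $\bar n(A,Y)$ for the expected number of
samples, and we do not distinguish between a random variable and its
distribution.

Kunsch, Novak, and Rudolf~\cite{KNR} proved that the cones
\[
  \Y_{p,q,K}:=\{Y\in L_q \mid \|Y-\E Y\|_q\le K\,\|Y-\E Y\|_p\},
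  \qquad 1\le p<q\le\infty,\quad K\ge1,
\]
are solvable. Their two-stage algorithm estimates the scale of $Y$ and then
fixes the sample size. The parameters enter its cost through
\[
  \Lambda:=K^{pq/(q-p)}\qquad(\Lambda:=K^p\text{ if }q=\infty).
\]

The cone condition is invariant under shifts and scaling, but it is destroyed by
other common ways of building a Monte Carlo experiment. If we choose at random
among unbiased estimators from the cone, and their scales differ widely, then the
result need not lie in any cone. The same happens for a double integral whose
inner and outer integrals both satisfy the condition. Is solvability lost as
well? The following classes cover both constructions.

\begin{defi}\label{def:M}
For $D\in\N$, let $\M^D_{p,q,K}$ consist of all random variables that are
distributed like the last term of an integrable martingale
$(M_k,\G_k)_{k=0}^D$ such that $M_0$ is constant and, for $k=1,\dots,D$, the
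conditional distribution of $M_k$ given $\G_{k-1}$ almost surely belongs to
$\Y_{p,q,K}$. The $\sigma$-algebra $\G_0$ need not be trivial.
\end{defi}

These classes increase with $D$ and are invariant under $Y\mapsto aY+c$. For
$D=1$ we obtain the integrable \emph{mixtures} of members of the cone with a
common mean. Among them are all integrable symmetric random variables, since a
random sign lies in every cone. The case $D=2$ includes \emph{nested} problems:
if $f$ is integrable on a product of probability spaces, and if the sections
$f(x,\cdot)$ and the partial integral $x\mapsto\int f(x,y)\dint y$ lie in the
cone, then $f\in\M^2_{p,q,K}$. No relation between the scales of different
sections is required.

With $r':=r/(r-1)$, we prove the following.
\begin{itemize}
\item Every class $\M^D_{p,q,K}$ is solvable. For $\eps>0$ and $0<\delta<1/2$ we
  construct an $(\eps,\delta)$-approximating algorithm $A^{\eps,\delta}$ with
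  finite expected cost for each input. Whenever $\|Y-\E Y\|_r\le\tau$ for some
  $1<r\le\min\{q,2\}$, it satisfies
  \begin{equation}\label{eq:UB}
    \bar n(A^{\eps,\delta},Y)\le C_r^D\,\Lambda^D
    \Bigl(1+\Bigl(\frac{\tau}{\eps}\Bigr)^{r'}\Bigr)
    \Bigl(\log\delta^{-1}+\log\log\Bigl(3+\frac{\tau}{\eps}\Bigr)\Bigr),
  \end{equation}
  where $C_r$ depends only on $r$. The algorithm knows neither $r$ nor $\tau$,
  and it sees only copies of $Y$, not the underlying martingale. The bound also
  holds for dependent observations that satisfy the assumptions conditionally on
  the past, see Theorems~\ref{thm:solvable} and~\ref{thm:cost}.
\item If $\Lambda\ge4$ and $\delta\le1/4$, then every $(\eps,\delta)$-approximating
  algorithm has expected cost at least
  $c_r\Lambda^D(1+(\tau/\eps)^{r'})\log\delta^{-1}$ for some input with
  $\|Y-\E Y\|_r\le\tau$, see Theorems~\ref{thm:LB} and~\ref{thm:general}. Under
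  the same assumptions, i.i.d.-based algorithms also have to pay the iterated
  logarithm along a sequence $\tau\to\infty$, see Theorem~\ref{thm:LIL}.
\item For $K>1$, no i.i.d.-based algorithm with a bounded number of stages
  solves the problem for mixtures, see Theorem~\ref{thm:stages}.
\item For $K>1$, the sums of arbitrarily many independent members of
  $\Y_{p,q,K}$ are solvable by i.i.d.-based algorithms if and only if $q\ge2$,
  see Theorem~\ref{thm:sums}.
\end{itemize}

Thus mixing is affordable, but it changes the problem in three respects. On the
cone, two stages suffice and no iterated logarithm appears
\cite[Theorem~2.17]{KNR}. Moreover, for $q>2$ the term $(\tau/\eps)^2$ need not
carry a $K$-dependent factor there \cite[Remarks~2.18 and~3.11]{KNR}. For
mixtures all three statements fail.

\subsubsection*{Historical remarks.}

Bahadur and Savage~\cite{BS} showed that no nontrivial confidence interval for
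the mean is valid for all integrable distributions. Guarantees under a kurtosis
bound are due to Catoni~\cite{Cat} and Hickernell et al.~\cite{HJLO}; the
algorithm of the latter paper was extended and improved in~\cite{KNR}.
Deterministic problems on cones are treated by Krieg and Kritzer~\cite{KK}.
Recently, He~\cite{He} determined how many observations a bounded interval needs
on the cones $\Y_{2,q,K}$. Hammouda, Minsker, and Ndaoud~\cite{HMN} found optimal
intervals under the assumption that a known part of some moment of order larger
than one is carried by moderate values.

Symmetry is the classical substitute for moment assumptions, see
Efron~\cite{Ef}. Pinelis~\cite{Pi} studied self-normalized sums for mixtures of
centered two-point distributions, and we use such decompositions in our lower
bounds. Devroye et al.~\cite{DLLO} assume that all sufficiently long sample means
lie on either side of $\E Y$ with probability at least $1/3$. For $q<2$ and $K>1$
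this does not hold uniformly even on the cone, see Remark~\ref{rem:median}.
Guarantees for dependent observations are available when a bound on a conditional
moment is known, see \cite{RMT,WR}. We are not aware of an earlier solvability
result for the classes of Definition~\ref{def:M}.

Several ingredients of our proofs have well-known ancestors. Conditional
comparisons between moments of martingale differences go back to Burkholder and
Gundy~\cite{BG}. Comparing a truncated mean with a truncated second moment is
central to Griffin's criterion for the tightness of Student's statistic~\cite{Gr}.
The exponential bound in Lemma~\ref{lem:false} is in the spirit of
\cite{Cat,WR}, and the proof of Theorem~\ref{thm:LIL} follows an idea of
Farrell~\cite{Fa}. Other problems that require purely sequential sampling were
given by Blum and Rosenblatt~\cite{BR}. Our example rests on the ambiguity of the
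center of a distribution with Cauchy-type tails, compare~\cite{PRWW}.

\subsubsection*{Outlook.}

Our lower bounds concern the worst input of a given norm, and they leave a factor
$C_r^D$ open. We do not determine the optimal cost for each individual input. It
would also be interesting to know how much can be saved on a nested integral by
an algorithm that is told the product structure of the domain.

\section{A sequential algorithm and its analysis}\label{sec:UB}

\subsection{The general structure of the algorithm}

We abbreviate $\M:=\M^D_{p,q,K}$ and put $s:=\min\{q,2\}$. Clipping at height $t$
is denoted by $[y]_t:=\max\{-t,\min\{y,t\}\}$. For $\gamma>0$ define
\[
  h_\gamma(u):=s\int_0^{|u|}\min\{\gamma v,1\}^{s-1}\dint v ,
\]
and let
\[
  \Gamma:=6^{s'}\Lambda,\qquad \Theta:=\Gamma^D,\qquad L:=4^D,\qquad H:=h_\Theta .
\]

A pilot sample cannot reveal the scale of an input from $\M$, because rare
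components may have any size. However, we will see that the bias caused by
clipping at height $t$ is controlled by the expectation of a \emph{bounded}
function of the clipped variable, and such an expectation can be tested. The
algorithm proposes a candidate and tries to validate it at various heights.

\begin{alg}[$A^{\eps,\delta}$]\label{alg}
\emph{Parameters:} $\eps>0$ and $0<\delta<1/2$. For $j\in\N_0$ put
$t_j:=2^j\,\Theta\,\eps$ and $\eta_j:=\eps/t_j$. A \emph{trial at level $j$ with
risk $\alpha$} has two steps, each using new observations.
\begin{enumerate}
\item Let $x$ be the mean of $\lceil 1/\eta_j\rceil$ observations.
\item Take $n:=\lceil 50L\,\eta_j^{-1}\log\alpha^{-1}\rceil$ observations, call
  them $Y_1,\dots,Y_n$, and compute
  \[
    T:=\Bigl|\frac1n\sum_{i=1}^nU_i\Bigr|+\frac{2L}{n}\sum_{i=1}^nH(U_i),
    \qquad\text{where}\quad U_i:=\Bigl[\frac{Y_i-x}{t_j}\Bigr]_1 .
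  \]
  The trial \emph{accepts} $x$ if $T\le\eta_j/2$.
\end{enumerate}
In round $k=0,1,2,\dots$, perform one trial at each of the levels $j=0,\dots,k$,
with risk $\alpha_k:=\delta/(2(k+1)^3)$. Stop at the first acceptance and return
the accepted candidate.
\end{alg}

The analysis does not need independence. We call a sequence of observations
\emph{admissible with mean $\mu$} if the conditional distribution of each
observation given its predecessors almost surely belongs to $\M$ and has mean
$\mu$. Independent copies of $Y\in\M$ are admissible with mean $\E Y$.

\subsection{Some clipping inequalities}

The function $h_\gamma$ is even, convex, and $2$-Lipschitz. It vanishes at zero
and is non-decreasing in $\gamma$. From its definition we read off that
\begin{equation}\label{eq:h1}
  h_\gamma(u)=\gamma^{s-1}|u|^s\ \text{ for }|u|\le1/\gamma,
  \qquad h_\gamma(u)\ge|u|\ \text{ for }|u|\ge1/\gamma,
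\end{equation}
and that
\begin{equation}\label{eq:h2}
  h_\gamma(2u)\le4\,h_\gamma(u),\qquad
  h_\gamma(u)\le2\,\gamma^{r-1}|u|^r\ \text{ for }1\le r\le s .
\end{equation}
Since $\Theta\ge1$, it follows from \eqref{eq:h1} that $u^2\le H(u)$ for
$|u|\le1$.

\begin{lem}\label{lem:onestep}
Let $W\in\Y_{p,q,K}$ and $t>0$. Then $U:=[W]_t$ and $V:=[\E W]_{t/\Gamma}$ satisfy
\[
  |\E U-V|\le2\,\E h_{\Gamma/t}(U)\qquad\text{and}\qquad|V|\le2\,\E|U| .
\]
\end{lem}

\begin{proof}
Let $\varrho:=\E|W|$; we may assume $\varrho>0$. Interpolation of norms gives
$\|W-\E W\|_s\le\Lambda^{1/s'}\|W-\E W\|_1$, see \cite[Corollary~2.5]{KNR}. Hence
$\|W\|_s\le3\Lambda^{1/s'}\varrho$, that is,
$\E|W|^s\le\Gamma^{s-1}(\varrho/2)^s$. For $a(u):=\E\min\{|W|,u\}$ we obtain
\begin{equation}\label{eq:tail}
  \varrho-a(u)=\E(|W|-u)_+\le u^{1-s}\,\E|W|^s
  \le\frac{\varrho}{2}\Bigl(\frac{\Gamma\varrho}{2u}\Bigr)^{s-1},\qquad u>0 .
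\end{equation}
Write $a:=a(t)=\E|U|$. By Jensen's inequality, it suffices to prove the first
claim with $h_{\Gamma/t}(a)$ in place of $\E h_{\Gamma/t}(U)$.

If $a\ge t/\Gamma$, then $|V|\le a$, and $|\E U-V|\le2a\le2h_{\Gamma/t}(a)$ by
\eqref{eq:h1}.

Now let $a<t/\Gamma$. For $u_0:=\Gamma\varrho/2$, inequality \eqref{eq:tail} gives
$a(u_0)\ge\varrho/2=u_0/\Gamma$. As $a(u)/u$ is non-increasing, we must have
$t>u_0$, and therefore $a\ge\varrho/2$. This shows $|V|\le\varrho\le2a$. Further,
clipping at height $t/\Gamma$ is $1$-Lipschitz and leaves $\E U$ unchanged. Using
\eqref{eq:tail} with $u=t$, we conclude that
\[
  |\E U-V|\le|\E U-\E W|\le\varrho-a\le a\,(\Gamma a/t)^{s-1}=h_{\Gamma/t}(a).
  \qedhere
\]
\end{proof}

In contrast to the cone condition, these two inequalities are linear in the
distribution of $W$ once the mean is fixed. So they are preserved under mixing.
They can also be iterated, if the clipping height is lowered by the factor
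$\Gamma$ in each step.

\begin{prop}\label{prop:key}
Let $Y\in\M$, $x\in\R$, $t>0$, and $U:=[(Y-x)/t]_1$. Then
\[
  \Bigl|\,\E U-\Bigl[\frac{\E Y-x}{t}\Bigr]_{1/\Theta}\Bigr|\le L\,\E H(U).
\]
\end{prop}

\begin{proof}
By affine invariance we may take $x=0$ and $t=1$. Let $Y=M_D$ as in
Definition~\ref{def:M}, and put $V_k:=[M_k]_{\Gamma^{k-D}}$. Then $V_D=U$ and
$V_0=[\E Y]_{1/\Theta}$. For $1\le k\le D$, apply Lemma~\ref{lem:onestep} at
height $\Gamma^{k-D}$ to the conditional distribution of $M_k$ given $\G_{k-1}$,
whose mean is $M_{k-1}$. Since $\Gamma^{D-k+1}\le\Theta$, we get
\[
  |\E(V_k\mid\G_{k-1})-V_{k-1}|\le2\,\E(H(V_k)\mid\G_{k-1}),
  \qquad |V_{k-1}|\le2\,\E(|V_k|\mid\G_{k-1}).
\]
The second inequality, \eqref{eq:h2}, and Jensen's inequality yield
$\E H(V_{k-1})\le4\,\E H(V_k)$. Hence, by the first one,
\[
  |\E V_D-V_0|\le2\sum_{k=1}^D\E H(V_k)
  \le2\sum_{k=1}^D4^{D-k}\,\E H(U)\le4^D\,\E H(U).\qedhere
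\]
\end{proof}

\subsection{Validating a candidate}

Throughout this section the observations are admissible with mean $\mu$. We
consider a single trial at level $j$ with risk $\alpha\le1/4$, and we write
$t=t_j$ and $\eta=\eta_j$. All probabilities are conditional on the observations
that precede the trial. The symbol $\E_i$ stands for the conditional expectation
given everything observed before $Y_i$.

\begin{lem}\label{lem:false}
The probability that the trial accepts a candidate with $|x-\mu|>\eps$ is at most
$\alpha$.
\end{lem}

\begin{proof}
Condition on the first step, and suppose that $\mu-x>\eps$; the other case is
symmetric. Put $\xi_i:=U_i+2L\,H(U_i)$. Since $\eta\le1/\Theta$, we have
$[(\mu-x)/t]_{1/\Theta}\ge\eta$, and Proposition~\ref{prop:key} gives
\[
  \E_i\xi_i\ge\eta+L\,\E_iH(U_i).
\]
Moreover, $\xi_i\ge-1$ and $\xi_i^2\le(1+4L)^2U_i^2\le25L^2H(U_i)$. Take
$\theta:=1/(25L)$ and use $e^{-z}\le1-z+z^2$ for $z\ge-1$. Then
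\[
  \E_ie^{-\theta\xi_i}\le1-\theta\eta-(\theta L-25\theta^2L^2)\,\E_iH(U_i)
  =1-\theta\eta\le e^{-\theta\eta}.
\]
Acceptance implies $\sum_i\xi_i\le n\eta/2$. By Markov's inequality this has
probability at most $e^{\theta n\eta/2}\,e^{-\theta n\eta}
=e^{-n\eta/(50L)}\le\alpha$.
\end{proof}

We call the level $j$ \emph{suitable} if, almost surely and for every observation
$Y_i$ of the sequence,
\begin{equation}\label{eq:suitable}
  \E_iH\Bigl(\Bigl[\frac{Y_i-\mu}{t_j}\Bigr]_1\Bigr)\le c\,\eta_j ,
  \qquad\text{where}\quad c:=(100L)^{-2}.
\end{equation}

\begin{lem}\label{lem:accept}
A trial at a suitable level accepts with probability at least $3/4$.
\end{lem}

\begin{proof}
Let $U_i^0:=[(Y_i-\mu)/t]_1$. By \eqref{eq:suitable} and
Proposition~\ref{prop:key} we have $|\E_iU_i^0|\le Lc\eta$ and
$\E_i(U_i^0)^2\le c\eta$. Both steps of the trial use at least $1/\eta$
observations. Denote the averages of the $U_i^0$ over the two steps by
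$\bar U^{(1)}$ and $\bar U^{(2)}$. Orthogonality of martingale differences shows
that
\[
  \E|\bar U^{(\ell)}|\le(Lc+\sqrt c\,)\,\eta\le\frac{\eta}{50L},
  \qquad\ell=1,2 .
\]
Since $H(\pm1)\ge1$, each observation differs from $\mu$ by more than $t$ with
probability at most $c\eta$. The first step uses at most $2/\eta$ observations.
So, outside an event of probability at most $2c$, none of them is clipped, and
then $(x-\mu)/t=\bar U^{(1)}$. In that case $|U_i-U_i^0|\le|\bar U^{(1)}|$ in the
second step, and the Lipschitz property of $H$ gives
\[
  T\le5L\,|\bar U^{(1)}|+|\bar U^{(2)}|+\frac{2L}{n}\sum_{i=1}^nH(U_i^0).
\]
Because $L\ge4$, the right-hand side has expectation at most
$\bigl(\frac{5L+1}{50L}+2Lc\bigr)\eta\le0.11\,\eta$. By Markov's inequality the
trial fails to accept with probability at most $0.22+2c<1/4$.
\end{proof}

\subsection{Estimates on the cost}

\begin{thm}[Solvability]\label{thm:solvable}
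Let $1\le p<q\le\infty$, $K\ge1$, $D\in\N$, $\eps>0$, and $0<\delta<1/2$. For
every admissible sequence with mean $\mu$, the probability that
Algorithm~\ref{alg} returns a value outside $[\mu-\eps,\mu+\eps]$ is at most
$\delta$. If the level $j$ is suitable, then the expected cost is at most
\begin{equation}\label{eq:costj}
  C\,L\,\Theta\,2^j\bigl(\log\delta^{-1}+\log(j+2)\bigr)
\end{equation}
with an absolute constant $C$. For independent copies of any $Y\in\M^D_{p,q,K}$
there is a suitable level. In particular, $\M^D_{p,q,K}$ is solvable with finite
expected cost for every input.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:false}, the probability of a wrong output is at most
$\sum_{k\ge0}(k+1)\,\alpha_k=\delta\pi^2/12<\delta$.

Round $k$ uses at most $C'L\,\Theta\,2^k\log\alpha_k^{-1}$ observations, with an
absolute constant $C'$. Every round $k\ge j$ contains a trial at level $j$. By
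Lemma~\ref{lem:accept}, round $j+\ell$ is therefore reached with probability at
most $4^{-\ell}$. Summation over the rounds gives \eqref{eq:costj}.

Finally, let $Z:=Y-\E Y$. By \eqref{eq:h2} with the exponents $1$ and $s$,
\[
  t\,\E H([Z/t]_1)\le2\,\E\min\bigl\{|Z|,\ \Theta^{s-1}t^{1-s}|Z|^s\bigr\},
\]
and this tends to zero as $t\to\infty$ by dominated convergence. Since
$t_j\eta_j=\eps$, all large levels are suitable.
\end{proof}

\begin{thm}[Cost bound]\label{thm:cost}
In the setting of Theorem~\ref{thm:solvable}, let $1<r\le\min\{q,2\}$ and assume
that $\E_i|Y_i-\mu|^r\le\tau^r$ almost surely for all $i$. Then the expected cost
of Algorithm~\ref{alg} is bounded by the right-hand side of \eqref{eq:UB}, with
$C_r$ depending only on $r$.
\end{thm}

\begin{proof}
By \eqref{eq:h2}, the left-hand side of \eqref{eq:suitable} is at most
\[
  2\,\Theta^{r-1}(\tau/t_j)^r=2\cdot2^{-j(r-1)}\,(\tau/\eps)^r\,\eta_j .
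\]
Hence there is a suitable level with
\[
  2^j\le2\max\bigl\{1,\ (2\cdot10^4\cdot16^D)^{1/(r-1)}(\tau/\eps)^{r'}\bigr\}.
\]
For this level, $j+2$ is at most an $r$-dependent multiple of
$D\log(3+\tau/\eps)$. Also $L\,\Theta\le(4\cdot6^{r'}\Lambda)^D$ because
$s'\le r'$. Insert these estimates into \eqref{eq:costj} and use
$\log\delta^{-1}\ge\log2$.
\end{proof}

\section{Lower bounds}\label{sec:LB}

\subsection{Algorithms and difficult inputs}

We use the two types of algorithms from \cite[Definition~3.1]{KNR}. An
\emph{i.i.d.-based algorithm} observes independent copies of the input one after
another and may use an independent auxiliary random variable. A \emph{general
randomized algorithm} evaluates an integrand at nodes that are chosen randomly
and adaptively. Until Section~\ref{sec:general} all algorithms are i.i.d.-based,
and $\P_P$ refers to observations with distribution $P$.

Two standard facts will be used. First, if $P'\ge\kappa P$ as measures, and if an
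event $E$ is determined by the auxiliary variable and the first $m$ observations,
then
\begin{equation}\label{eq:dom}
  \P_{P'}(E)\ge\kappa^m\,\P_P(E).
\end{equation}
Second, if $A$ stops almost surely under $P$ and if $P_k\to P$ in total variation,
then
\begin{equation}\label{eq:TV}
  \P_{P_k}\{A\in I\}\longrightarrow\P_P\{A\in I\}
  \qquad\text{for every interval }I .
\end{equation}
Indeed, denoting the cost by $n$, a coupling of the first $m$ observations bounds
the difference by $\P_P\{n>m\}+m\,\|P_k-P\|_{\mathrm{TV}}$.

From now on let $K>1$, and put
\[
  \lambda:=\begin{cases}\Lambda^D-1&\text{if }\Lambda\ge4,\\
  K&\text{otherwise.}\end{cases}
\]
The point mass at $y$ is written as $\Delta_y$.

\begin{lem}\label{lem:match}
For an integrable $Y$ let $Z:=Y-\E Y$, and define two measures on $(0,\infty)$ by
$\nu_\pm(B):=\E\bigl(|Z|\,\mathbf 1\{\pm Z\in B\}\bigr)$. If $\nu_+$ and $\nu_-$
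have a coupling that is concentrated on $\{(u,v)\mid1/\lambda\le u/v\le\lambda\}$,
then $Y\in\M$.
\end{lem}

\begin{proof}
The measure $u^{-1}\Delta_u+v^{-1}\Delta_{-v}$ is a multiple of the centered
distribution on $\{u,-v\}$. Its integral with respect to the coupling is the
distribution of $Z$ restricted to $\R\setminus\{0\}$. So $Z$ is a mixture of the
constant zero and of centered two-point distributions whose atoms have a ratio in
$[1/\lambda,\lambda]$ in absolute value. We put the mixing variable into $\G_0$.
It remains to give martingales for these two-point distributions.

If $\lambda=K$, then their $L_\infty$-norm is at most $K$ times their $L_1$-norm,
and one step suffices. Let $\Lambda\ge4$. Up to an affine map we then deal with a
Bernoulli variable of success probability $w\in[\Lambda^{-D},1/2]$. Take the
smallest $k\in\N$ with $w\ge\Lambda^{-k}$, so that $k\le D$. We have
$w^{1/k}\in[1/\Lambda,1/2]$, since $w^{1/k}\le\Lambda^{-1/2}$ if $k\ge2$.
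Bernoulli variables with success probability in $[1/\Lambda,1/2]$ belong to
$\Y_{p,q,K}$ by \cite[Lemma~3.6]{KNR}. Write our variable as a product of $k$
independent Bernoulli variables with success probability $w^{1/k}$, and reveal
the factors one at a time.
\end{proof}

\begin{rem}[Comparable tails]
The quantile coupling has the required property whenever
$\nu_\pm((\lambda t,\infty))\le\nu_\mp((t,\infty))$ for all $t>0$. By
Theorem~\ref{thm:solvable}, the integrable random variables whose two tails are
comparable in this sense form a solvable class.
\end{rem}

We now construct pairs of almost identical distributions with different means.
Fix $\eps>0$ and $1<\beta\le\lambda$, and put
\[
  d:=3\eps,\qquad y_i:=\frac{3d\,\beta^{i+1}}{\beta-1}\qquad(i\in\N_0).
\]
Let $P_\infty$ be the symmetric distribution that gives total mass
$(1-1/\beta)\beta^{-i}$ to the pair $\{y_i,-y_i\}$. It is not integrable. For
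$J\in\N_0$ let $P_J$ be $P_\infty$ conditioned on $[-y_J,y_J]$, and define
\[
  P_J':=(1-w_J)\,P_J+w_J\,\Delta_{-\lambda y_J},
  \qquad\text{where}\quad
  w_J:=\frac{d}{\lambda y_J}\le\frac1{3\lambda\beta^J}.
\]

\begin{lem}\label{lem:chain}
The distributions $P_J$ and $P_J'$ belong to $\M$ and have the means $0$ and
$-3\eps$, respectively. If $\beta\ge2$ and $r>1$, then the $L_r$-norm of $P_J$ is
at most $b_r\,\eps\,\beta^{J/r'}$, where $b_r:=18\,(1-2^{1-r})^{-1/r}$.
\end{lem}

\begin{proof}
The means are clear, and $P_J\in\M$ by symmetry. Let $p_i:=P_J\{y_i,-y_i\}$ for
$0\le i\le J$. Then $p_i\le\beta^{-i}$ and $p_iy_i\ge3d$. For $\beta\ge2$ we have
$y_i\le18\eps\beta^i$, and a geometric sum gives the norm bound.

We verify the condition of Lemma~\ref{lem:match} for $P_J'$. After division by
$1-w_J$, the measure $\nu_+$ has mass $p_i(y_i+d)/2$ at $y_i+d$. The measure
$\nu_-$ has mass $p_i(y_i-d)/2$ at $y_i-d$ and mass $d$ at $\lambda y_J-d$. Put
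$F_i:=d\,(p_0+\dots+p_i)$ and $F_{-1}:=0$. For $i<J$, couple the amount $F_i$ at
$y_i+d$ with the same amount at $y_{i+1}-d$. Couple the amount $F_J=d$ at $y_J+d$
with the mass at $\lambda y_J-d$. What remains at $y_i+d$ and at $y_i-d$ is
\[
  \tfrac12p_i(y_i+d)-F_i=\tfrac12p_i(y_i-d)-F_{i-1}\ge\tfrac12(3d-d)-d=0,
\]
and we couple these equal remainders with each other. Since
$y_i\ge3d\beta/(\beta-1)$, the ratios
\[
  \frac{y_i+d}{y_i-d},\qquad\frac{y_{i+1}-d}{y_i+d},\qquad
  \frac{\lambda y_J-d}{y_J+d}
\]
all lie in $[1,\lambda]$.
\end{proof}

\subsection{Unsolvability results}

An algorithm has \emph{at most $k$ stages} if, whatever it observes, it draws at
most $k$ finite samples, the size of each being determined by the earlier ones
and by the auxiliary variable. Such an algorithm stops on every sequence of
observations.

\begin{thm}[No bounded number of stages]\label{thm:stages}
Let $K>1$, $\eps>0$, and $0<\delta<1/2$. No i.i.d.-based algorithm that stops on
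every sequence of observations is $(\eps,\delta)$-approximating on
$\M^1_{p,q,K}$.
\end{thm}

\begin{proof}
Take $D=1$ and $\beta=\lambda$. Both $P_J$ and $P_J'$ converge to $P_\infty$ in
total variation, and the algorithm stops under $P_\infty$. If it were
$(\eps,\delta)$-approximating, then by \eqref{eq:TV} and Lemma~\ref{lem:chain}
its output under $P_\infty$ would lie in each of the disjoint intervals
$[-\eps,\eps]$ and $[-4\eps,-2\eps]$ with probability at least $1-\delta>1/2$.
\end{proof}

A sum of $D$ independent members of the cone belongs to $\M^D_{p,q,K}$. Without a
bound on the number of terms, the exponent $q$ decides.

\begin{thm}[Independent sums]\label{thm:sums}
Let $K>1$. The class of all finite sums of independent members of $\Y_{p,q,K}$ is
solvable by i.i.d.-based algorithms if and only if $q\ge2$. For $q\ge2$, even the
finite sums of independent members of $\M^1_{p,q,K}$ belong to the solvable class
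$\M^1_{1,2,\sqrt{12\Lambda}}$.
\end{thm}

\begin{proof}
Let $q\ge2$. After centering and conditioning on the mixing variables, we have to
consider independent centered $Z_i\in\Y_{p,q,K}$. They satisfy
$\|Z_i\|_2^2\le\Lambda\|Z_i\|_1^2$. Symmetrization, Khintchine's inequality with
the constant $1/\sqrt3$, and Jensen's inequality give
\[
  \Bigl\|\sum_iZ_i\Bigr\|_1
  \ge\frac1{2\sqrt3}\,\E\Bigl(\sum_iZ_i^2\Bigr)^{1/2}
  \ge\frac1{\sqrt{12}}\Bigl(\sum_i\|Z_i\|_1^2\Bigr)^{1/2}
  \ge\frac1{\sqrt{12\Lambda}}\Bigl\|\sum_iZ_i\Bigr\|_2 .
\]
This proves the inclusion, and Theorem~\ref{thm:solvable} applies.

Now let $q<2$, and put $b:=(K-1)/2$. Take independent random variables $R$, $V$,
and $B$, where $R$ is a random sign, $V$ is uniform on $[-1,1]$, and $B$ is
Bernoulli with success probability $a$. The centered variables
\[
  W:=R+b\,V\qquad\text{and}\qquad Z_a:=R+b\,a^{-1/q}\,(B-a)
\]
have $L_p$-norm at least $1$ by Jensen's inequality, and $L_q$-norm at most
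$1+2b=K$. So they lie in the cone. Since $q'>2$, we can choose
$\gamma\in(2/q',1)$. Let $m:=\lceil a^{-\gamma}\rceil$, and let $S_a$ be the sum
of $m$ independent copies of $-Z_a/(m\,b\,a^{1/q'})$, independent of $W$.

With probability at least $1-ma$, all $m$ Bernoulli variables vanish. In that case
$S_a-1$ coincides with a sum of random signs scaled to have variance
$(m\,b^2a^{2/q'})^{-1}$. Both $ma$ and this variance tend to zero as $a\to0$.
Hence $S_a\to1$ in probability, although $\E S_a=0$. Since $W$ has a density and
translation is continuous in $L_1(\R)$, it follows that
\[
  W+3\eps\,(S_a-1)\longrightarrow W\qquad\text{in total variation.}
\]
The variables on the left are finite sums of independent members of the cone and
have mean $-3\eps$, whereas $\E W=0$. By \eqref{eq:TV}, no algorithm is
$(\eps,\delta)$-approximating for $\delta<1/2$.
\end{proof}

\begin{rem}\label{rem:median}
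The proof shows that, for $q<2$ and $K>1$, there are members of the cone and
arbitrarily large sample sizes for which the sample mean lies below the
expectation with probability arbitrarily close to one.
\end{rem}

\subsection{Worst case cost for bounded central norm}

For an algorithm $A$ on $\M$, let
\[
  \bar n_r(A,\tau):=\sup\{\bar n(A,Y)\mid Y\in\M,\ \|Y-\E Y\|_r\le\tau\}.
\]
The guarantee is required on all of $\M$; only the cost is measured on a ball.

\begin{thm}\label{thm:LB}
Let $\Lambda\ge4$, $1<r\le2$, $\eps>0$, and $0<\delta\le1/4$. There is a constant
$c_r>0$, depending only on $r$, such that every $(\eps,\delta)$-approximating
i.i.d.-based algorithm $A$ on $\M^D_{p,q,K}$ satisfies
\[
  \bar n_r(A,\tau)\ge c_r\,\Lambda^D
  \Bigl(1+\Bigl(\frac\tau\eps\Bigr)^{r'}\Bigr)\log\delta^{-1}
  \qquad\text{for all }\tau\ge0 .
\]
\end{thm}

\begin{proof}
Suppose that $P$ and $P'=(1-w)P+w\Delta_z$ belong to $\M$, have the means $0$ and
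$-3\eps$, and that $w\le1/2$. Let $\bar n$ be the expected cost under $P$, which
we may assume to be finite. By Markov's inequality, the event
$E:=\{|A|\le\eps,\ n\le4\bar n\}$ has probability at least $1/2$ under $P$. Under
$P'$ the algorithm fails on $E$. Hence \eqref{eq:dom} gives
\begin{equation}\label{eq:test}
  \delta\ge\tfrac12\,(1-w)^{4\bar n}.
\end{equation}
With $1-w\ge e^{-2w}$ and $\log(2\delta)^{-1}\ge\frac12\log\delta^{-1}$, we obtain
$\bar n\ge(16w)^{-1}\log\delta^{-1}$.

If $\tau<b_r\eps$, take $P=\Delta_0$, $w=\Lambda^{-D}$, and $z=-3\eps/w$. Then
$P'\in\M$ by Lemma~\ref{lem:match}, and the claim follows. Otherwise use
Lemma~\ref{lem:chain} with $\beta=2$ and with the largest $J$ such that
$b_r\,\eps\,2^{J/r'}\le\tau$. Since $\lambda\ge\frac34\Lambda^D$, we have
\[
  1/w_J\ge3\lambda\,2^J\ge\Lambda^D\bigl(\tau/(b_r\eps)\bigr)^{r'},
\]
and the claim follows again.
\end{proof}

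\begin{thm}[Iterated logarithm]\label{thm:LIL}
Under the assumptions of Theorem~\ref{thm:LB}, and with a constant $c_r>0$
depending only on $r$,
\[
  \limsup_{\tau\to\infty}\,
  \frac{\bar n_r(A,\tau)}{(\tau/\eps)^{r'}\log\log(\tau/\eps)}\ge c_r\,\Lambda^D .
\]
\end{thm}

\begin{proof}
Take $\beta=\lambda\ge3$ and put $m_J:=\lambda^{J+1}$. For $N\ge J$ we have
$P_N\ge(1-1/m_J)P_J$ and $w_N\le1/(3m_J)$. Therefore
\begin{equation}\label{eq:dom2}
  P_N'\ge\Bigl(1-\frac4{3m_J}\Bigr)P_J\ge e^{-3/m_J}\,P_J .
\end{equation}
Assume that the expected cost under $P_J$ is at most $\frac1{48}m_J\log J$ for all
large $J$, and consider the events
\[
  E_J:=\bigl\{|A|\le\eps,\ \tfrac1{30}m_J<n\le\tfrac16m_J\log J\bigr\}.
\]
Under $P_J$, the event $\{|A|>\eps\}$ has probability at most $1/4$, and the event
$\{n>\frac16m_J\log J\}$ has probability at most $1/8$. By \eqref{eq:dom} and
\eqref{eq:dom2} with $N=J$, the event $\{|A|\le\eps,\ n\le m_J/30\}$ has
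probability at most $e^{0.1}\delta<0.28$. So $\P_{P_J}(E_J)\ge1/3$. Another
application of \eqref{eq:dom} and \eqref{eq:dom2} gives
\[
  \P_{P_N'}(E_J)\ge\tfrac13\,J^{-1/2}\qquad\text{for all }N\ge J .
\]
For some $i_0$, the events $E_{i^2}$ with $i\ge i_0$ are disjoint, because the
permitted ranges of $n$ are disjoint. The algorithm fails on each of them under
$P_N'$. Thus $\delta\ge\sum_{i_0\le i\le\sqrt N}1/(3i)$ for all $N$, which is
impossible.

Consequently, the expected cost under $P_J$ exceeds $\frac1{48}m_J\log J$ for
infinitely many $J$. By Lemma~\ref{lem:chain}, the $L_r$-norm of $P_J$ is at most
$\tau_J:=b_r\,\eps\,\lambda^{J/r'}$. It remains to note that
$m_J=\lambda\,(\tau_J/(b_r\eps))^{r'}$ and that
$\log J/\log\log(\tau_J/\eps)\to1$.
\end{proof}

\subsection{Extension to general integration methods}\label{sec:general}

Let $\mathcal F^D_{p,q,K}$ be the class of all functions on $[0,1)$ whose
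distribution under the Lebesgue measure belongs to $\M^D_{p,q,K}$. Sampling at
independent uniform nodes transfers Theorems~\ref{thm:solvable}
and~\ref{thm:cost} to this class. A free choice of nodes does not circumvent
Theorem~\ref{thm:LB}. As in \cite[Section~3.4]{KNR}, the reason is that the class
imposes no local structure.

\begin{thm}\label{thm:general}
Let $\Lambda\ge4$, $1<r\le2$, $\eps>0$, and $0<\delta\le1/4$. The lower bound of
Theorem~\ref{thm:LB} holds for every general randomized algorithm $Q$ that is
$(\eps,\delta)$-approximating on $\mathcal F^D_{p,q,K}$, with the supremum taken
over all $f\in\mathcal F^D_{p,q,K}$ with $\|f-\int f\|_r\le\tau$.
\end{thm}

\begin{proof}
It suffices to establish \eqref{eq:test} for the pairs $P$, $P'$ used in the proof
of Theorem~\ref{thm:LB}. Each such $P$ has finite support. Let $f$ be a step
function with distribution $P$ whose level sets are half-open intervals, and let
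$\bar n$ be the expected cost of $Q$ for $f$. As before, the event
$E:=\{|Q(f)|\le\eps,\ n\le4\bar n\}$ has probability at least $1/2$.

Divide each level set into $N$ cells of equal length. Regard each cell as a
circle, and choose in it a uniformly distributed arc of relative length $w$,
independently of the other cells and of $Q$. Let $B$ be the union of these arcs.
Define $f_B:=z$ on $B$ and $f_B:=f$ elsewhere. Every $f_B$ has the distribution
$P'$, so $Q$ fails on it with probability at most $\delta$.

If $E$ occurs and none of the nodes used for $f$ lies in $B$, then
$Q(f_B)=Q(f)$, and $Q$ fails on $f_B$. For each outcome in $E$, the distinct nodes
lie in distinct cells once $N$ is large enough. They then avoid $B$ with
probability at least $(1-w)^{4\bar n}$. Letting $N\to\infty$ and applying Fatou's
lemma, we arrive at $\delta\ge\frac12(1-w)^{4\bar n}$.
\end{proof}

\begin{thebibliography}{99}

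\bibitem{BS}
\textsc{R.R.~Bahadur, L.J.~Savage}.
The nonexistence of certain statistical procedures in nonparametric problems.
\emph{Ann.\ Math.\ Statist.}, 27:1115--1122, 1956.

\bibitem{BR}
\textsc{J.R.~Blum, J.~Rosenblatt}.
On some statistical problems requiring purely sequential sampling schemes.
\emph{Ann.\ Inst.\ Statist.\ Math.}, 18:351--355, 1966.

\bibitem{BG}
\textsc{D.L.~Burkholder, R.F.~Gundy}.
Extrapolation and interpolation of quasi-linear operators on martingales.
\emph{Acta Math.}, 124:249--304, 1970.

\bibitem{Cat}
\textsc{O.~Catoni}.
Challenging the empirical mean and empirical variance: a deviation study.
\emph{Ann.\ Inst.\ Henri Poincar\'e Probab.\ Stat.}, 48:1148--1185, 2012.

\bibitem{DLLO}
\textsc{L.~Devroye, M.~Lerasle, G.~Lugosi, R.I.~Oliveira}.
Sub-Gaussian mean estimators.
\emph{Ann.\ Statist.}, 44:2695--2725, 2016.

\bibitem{Ef}
\textsc{B.~Efron}.
Student's $t$-test under symmetry conditions.
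\emph{J.\ Amer.\ Statist.\ Assoc.}, 64:1278--1302, 1969.

\bibitem{Fa}
\textsc{R.H.~Farrell}.
Asymptotic behavior of expected sample size in certain one sided tests.
\emph{Ann.\ Math.\ Statist.}, 35:36--72, 1964.

\bibitem{Gr}
\textsc{P.S.~Griffin}.
Tightness of the Student $t$-statistic.
\emph{Electron.\ Commun.\ Probab.}, 7:181--190, 2002.

\bibitem{HMN}
\textsc{I.~Hammouda, S.~Minsker, M.~Ndaoud}.
Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the
limits of inference. arXiv:2610.15799.

\bibitem{He}
\textsc{E.~He}.
How many observations does a confidence interval need? arXiv:2612.40279.

\bibitem{HJLO}
\textsc{F.J.~Hickernell, L.~Jiang, Y.~Liu, A.B.~Owen}.
Guaranteed conservative fixed width confidence intervals via Monte Carlo
sampling. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2012}, Springer,
2013.

\bibitem{KK}
\textsc{D.~Krieg, P.~Kritzer}.
Homogeneous algorithms and solvable problems on cones. arXiv:2311.15767.

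\bibitem{KNR}
\textsc{R.J.~Kunsch, E.~Novak, D.~Rudolf}.
Solvable integration problems and optimal sample size selection.
\emph{J.\ Complexity}, 53:40--67, 2019. arXiv:1805.08637.

\bibitem{Pi}
\textsc{I.~Pinelis}.
Optimal two-value zero-mean disintegration of zero-mean random variables.
\emph{Electron.\ J.\ Probab.}, 14:663--727, 2009.

\bibitem{PRWW}
\textsc{G.~Puccetti, P.~Rigo, B.~Wang, R.~Wang}.
Centers of probability measures without the mean.
\emph{J.\ Theoret.\ Probab.}, 32:1482--1501, 2019.

\bibitem{RMT}
\textsc{A.~Ramdas, D.~Martinez-Taboada}.
Gaussian-efficient nonasymptotic confidence sets for unbounded means.
arXiv:2610.42058.

\bibitem{WR}
\textsc{H.~Wang, A.~Ramdas}.
Catoni-style confidence sequences for heavy-tailed mean estimation.
arXiv:2202.01250.

\end{thebibliography}
\end{document}
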